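# Better Coresets, Weaker Tests: The Price of Optimal Compression in Kernel Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compress Then Test (CTT) accelerates kernel two-sample testing by replacing each bin of data with a coreset of $\ell$ points. Its power guarantees improve as the maximum mean discrepancy (MMD) between bin and coreset shrinks. We ask whether the power itself improves, and find that it can collapse. For $\rho$ up to order $\sqrt\ell$, every kernel-based compressor within a factor $\rho$ of the optimal squared MMD leaves CTT with nearly trivial power at a squared separation of order $1/(\rho\ell)$. This trade-off is tight, so stronger approximation guarantees force weaker worst-case tests. KT-Compress, the compressor used by CTT, fails at squared separation $1/\ell$ because of its greedy refinement step. With a Gaussian kernel, it can even fail on problems that a constant number of random points per bin would solve.

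## 1 Introduction

Domingo-Enrich, Dwivedi and Mackey (2023) introduced CTT to avoid the quadratic cost of the MMD test of Gretton et al. (2012). CTT splits the data into $s$ bins, compresses each bin to $\ell$ points, and permutes the coresets. Both the original power analysis and its low-rank refinement by Carrell et al. (2025) proceed by bounding the MMD error of the coresets. The algorithm follows the same principle: it refines its halvings by greedy MMD minimization and halves four-point inputs optimally. We ask whether a better coreset really gives a better test.

Our first contribution is a sharp negative answer. In Sec. 3, we show that an approximation ratio $\rho$ for the coreset is incompatible with detecting squared separations below order $1/(\rho s\ell)$. For fixed $s$, we also construct a compressor that attains this bound. Optimal coresets thus need separation $\ell^{-1/2}$ in the worst case, while cruder coresets of the same size need only $\ell^{-3/4}$.

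Domingo-Enrich et al. (2023) also argued, by comparing worst-case bounds, that CTT should be a safe substitute for block and incomplete tests for any kernel and distribution. Our second contribution, in Sec. 4, shows that this expectation is false. On one Gaussian-kernel problem, CTT spends order $s^2\ell^2$ kernel evaluations and has nearly trivial power, while the linear-time test succeeds with $O(s^2\ell)$. On another, the gap to subsampling is unbounded.

The mechanism is *coherence*. MMD error measures the trace of a coreset's error covariance, while the noise in the test depends on its Hilbert–Schmidt norm. Optimization can lower the first and raise the second by pushing the error of every bin onto the same line. To our knowledge, these are the first results showing that CTT loses power because its coresets are too good.

## 2 Testing with Coresets

We observe independent i.i.d. samples of size $n$ from $\mathbb P$ and $\mathbb Q$. The kernel satisfies $\mathbf k(x,x)\le1$ and has feature map $\phi$. The *embedding* of a distribution or point sequence is its average of $\phi$, and MMD is the distance between embeddings. Without arguments, $\mathrm{MMD}$ means $\mathrm{MMD}(\mathbb P,\mathbb Q)$. The Gaussian kernel is $e^{-\|x-y\|^2/2}$.

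**Compress Then Test.** Fix a level $\alpha\in(0,1)$, an even bin count $s\ge4$, and a replicate count $\mathcal B\ge1/\alpha-1$. Split each sample into $s/2$ bins of size $N=2n/s$. Compress the bins independently to coresets of size $\ell$, with embeddings $\mu_1,\dots,\mu_s$. For a balanced sign vector $\epsilon\in\{\pm1\}^s$, let
$$T(\epsilon)=\Big\|\sum_i\epsilon_i\mu_i\Big\|^2 .$$
Let $\epsilon^\circ$ record which sample each bin came from, and draw independent uniform balanced vectors $\epsilon^1,\dots,\epsilon^{\mathcal B}$. Let $R$ be the increasing rank of $T(\epsilon^\circ)$ among the $\mathcal B+1$ statistics, with ties broken at random. CTT rejects with probability $\min\{1,(R-(1-\alpha)(\mathcal B+1))_+\}$. Its size is exactly $\alpha$.

**Compressors.** A compressor selects $\ell$ indices from a bin $S$. It is *kernel-based* if the law of those indices depends only on the kernel matrix of $S$. It is *$\rho$-optimal* if, for every $S$, its output $\hat S$ satisfies
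$$\mathbb E\,\mathrm{MMD}^2(S,\hat S)\le\rho\,\mathrm{opt}(S),\qquad \mathrm{opt}(S)=\min_{S'\subset S,\ |S'|=\ell}\mathrm{MMD}^2(S,S').$$

**KT-Compress.** At compression level $\mathfrak g$, KT-Compress (Shetty et al., 2022) returns an input of size $4^{\mathfrak g}$ unchanged. It splits a larger input, whose size is a power of four, into four fixed parts. It compresses these recursively and halves their concatenation, so that $\ell=2^{\mathfrak g}\sqrt N$.

Each halving uses kernel thinning (Dwivedi and Mackey, 2022, 2024). A starting half is chosen using kt-split and an auxiliary kernel. Then kt-swap visits each slot of that half once. It fills the slot with whichever point minimizes the MMD to the input, among the current occupant and all unselected points. Finally, a fair coin chooses between the resulting half and its complement. Four-point inputs may instead be halved optimally before the coin flip.

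We allow any failure parameter, any radial auxiliary kernel, and any tie-breaking rule based on positions or independent randomness. For Gaussian $\mathbf k$, the algorithm is then kernel-based.

**Subsampling baselines.** We write $\mathrm{Sub}(\ell')$ for CTT run on the first $\lceil\ell'\rceil$ points of each bin. The *linear-time test* is the block test with block size two, calibrated by the wild bootstrap with $\mathcal B$ replicates.

**Constants.** Fix a tolerance $\eta\in(0,1)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha$ and $\eta$.

## 3 The Price of Optimal Compression

Sec. 3.1 introduces our hard problems and two power lemmas. Sec. 3.2 uses them to determine the trade-off between approximation and power.

### 3.1 Coherent compression error

Our first lemma, proved in App. A, is a second-moment bound in the style of Kim et al. (2022) and Domingo-Enrich et al. (2025).

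**Lemma 1 (Power from small covariance).** *Suppose $\binom s{s/2}\ge8/(\alpha\eta)$. Let the coreset embeddings have means $\nu_{\mathbb P}$ and $\nu_{\mathbb Q}$, and covariance operators of Hilbert–Schmidt norm at most $H>0$. Then CTT has power at least $1-\eta$ whenever $\|\nu_{\mathbb P}-\nu_{\mathbb Q}\|^2\ge CH/s$.*

**Two-block problems.** Take $2m$ atoms, with $m\ge2$, divided into two equal classes with labels $u_x=\pm1$. For $0<a\le3/4$ and $0<\theta<a/(2m)$, set
$$K=aI+(1-a+\theta)\mathbf 1\mathbf 1^\top-\theta uu^\top,\qquad \lambda=\frac a{2m}-\theta>0 .$$
This matrix is positive definite, with unit diagonal and entries in $[1/4,1]$. Take two copies of the atoms, with kernel $K$ within a copy and $\kappa K$ between copies, where $0<\kappa<1$. Let $\mathbb P$ and $\mathbb Q$ be uniform on the respective copies.

If $\bar K$ is the average entry of $K$, then $\mathrm{MMD}^2=2(1-\kappa)\bar K$. Thus $\mathrm{MMD}^2$ can be set to any value in $(0,1/2)$, and
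$$\tfrac12\mathrm{MMD}^2\le1-\kappa\le2\,\mathrm{MMD}^2. \tag{1}$$

Every probability vector $p$ on the atoms decomposes as $p=(\mathbf 1+\xi u)/(2m)+z$, with $z\perp\mathbf 1,u$. We call $\xi=u^\top p\in[-1,1]$ its *polarization*. For two such vectors,
$$p^\top Kp'=\bar K+\lambda\xi\xi'+a\,z^\top z'. \tag{2}$$
The covariance $\Sigma$ of $\phi$ under either distribution has one eigenvalue $\lambda$ and $2m-2$ eigenvalues $a/(2m)$. Hence
$$\|\Sigma\|_{\mathrm{HS}}\le a/\sqrt{2m}. \tag{3}$$

**Gaussian realization.** Place the classes at the vertices of two centered regular simplices of squared radius $r\le1/2$, in orthogonal copies of $\mathbb R^m$. Obtain $\mathbb Q$ by shifting $\mathbb P$ a distance $t$ along one further coordinate. With $r'=r/(m-1)$, the Gaussian kernel gives a two-block problem with $\kappa=e^{-t^2/2}$, $a=1-e^{-r-r'}$ and $2\theta=e^{-r}-e^{-r-r'}$. Since
$$2m\lambda=e^{-r}\big[(e^r-1-r)+(m-1)(e^{-r'}-1+r')\big],$$
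we have
$$r/2\le a\le2r,\qquad r^2/4\le2m\lambda\le r^2. \tag{4}$$

A random subsample of $\ell$ points has $\mathbb E\xi^2=1/\ell$. The next lemma, proved in App. B, gives the cost of constant polarization.

**Lemma 2 (Polarized coresets lose power).** *For each $\gamma>0$ there is $c_0=c_0(\gamma,\eta)\in(0,1)$ with the following property. Run CTT on a two-block problem, with $s\ge1/c_0$ and a kernel-based compressor whose output satisfies $\mathbb E\xi^2\ge\gamma$. Its power is at most $\alpha+\eta$ if either*

*(i) $s\,\mathrm{MMD}^2+a\,\mathbb E\|z\|^2/\sqrt m\le c_0\lambda$, or*

*(ii) $s\,\mathrm{MMD}^2\le c_0\theta$ and $n^2\le c_0m$.*

### 3.2 The approximation–power trade-off

When $m=\ell$ and $\lambda$ is small, either class alone is a far better coreset than any mixture of the two. A near-optimal compressor must therefore polarize, and symmetry makes its choice of class a coin flip. This gives our main result, proved in App. C.

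**Theorem 1 (Near-optimal coresets limit power).** *There are $c,C$ such that the following holds whenever $s\ge C$, $1\le\rho\le\sqrt\ell/C$ and $N\ge64\ell(\rho+\log\ell)$. There are a characteristic kernel bounded by one and distributions with*
$$\mathrm{MMD}^2=\frac c{\rho s\ell}$$
*on which CTT has power at most $\alpha+\eta$ for every $\rho$-optimal kernel-based compressor, while $\mathrm{Sub}(C\rho\sqrt\ell)$ has power at least $1-\eta$. The same holds for the Gaussian kernel on $\mathbb R^{2\ell+1}$, with $\mathrm{MMD}^2=c/(\rho^2s\ell)$.*

In particular, $O(\sqrt\ell)$ random points per bin can outperform the best $\ell$ points, however large the bins are.

**Remark 1 (Weighted coresets).** The proof also applies when the compressor gives its $\ell$ points convex weights computed from the kernel matrix.

Our next result, proved in App. D, shows that the dependence on $\rho$ and $\ell$ is correct for the class of bounded kernels.

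**Theorem 2 (The trade-off is attained).** *Let $\binom s{s/2}\ge8/(\alpha\eta)$, and let $N/\ell$ be a power of two. For every $\rho\ge1$, there is a $\rho$-optimal kernel-based compressor with which CTT has power at least $1-\eta$, for every kernel bounded by one, whenever*
$$\mathrm{MMD}^2\ge C\Big(\frac1{\rho\ell}+\frac1{s\ell^{3/2}}+\frac1n\Big).$$

This compressor returns an optimal coreset only when that coreset is exceptionally accurate. Otherwise it uses Gram–Schmidt thinning (Bansal et al., 2019; Carrell et al., 2025). It establishes tightness and is not computationally efficient. Always using Gram–Schmidt thinning gives up the approximation ratio and removes the first term. Tab. 1 summarizes the comparison.

| Compressor | Worst-case squared separation needed | Source |
|---|---|---|
| Optimal coreset | $\Theta(1/\ell)$ | Thms. 1, 2 |
| Best $\rho$-optimal compressor, $\rho\le\sqrt\ell/C$ | $\Theta(1/(\rho\ell))$ | Thms. 1, 2 |
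| Gram–Schmidt thinning | $O(\ell^{-3/2})$ | App. D |
| KT-Compress | $\Omega(1/\ell)$ | Thm. 3 |

**Table 1: Coreset quality versus detectable separation** for kernel-based compressors. Here $s$ is a large constant, $N\ge C\ell^{3/2}$, and $N/\ell$ is a power of two.

## 4 Extensions

We now show that the same loss arises from a single greedy pass, and that for optimal coresets it arises in three dimensions.

### 4.1 KT-Compress

KT-Compress comes with no approximation ratio, so Thm. 1 does not cover it. In App. E, we show directly that its last kt-swap pass polarizes the output with constant probability, whatever half it starts from.

**Theorem 3 (Power upper bounds for KT-Compress).** *There are $c,C$ such that the following holds whenever $s\ge C$ and $C^2\le\ell<N$. Run CTT with KT-Compress and the Gaussian kernel.*

*(a) There are distributions on the unit ball of $\mathbb R^{240\ell+1}$, with $\mathrm{MMD}^2=c/(s\ell)$, on which CTT has power at most $\alpha+\eta$. On the same problem, $\mathrm{Sub}(C\sqrt\ell)$ has power at least $1-\eta$. So does the linear-time test on $\lceil Cs^2\ell\rceil$ points per sample, if $n$ is at least that large.*

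*(b) There are distributions on a finite-dimensional unit ball on which CTT has power at most $\alpha+\eta$, while $\mathrm{Sub}(C)$ has power at least $1-\eta$.*

Part (a) gives CTT the same worst-case barrier that Domingo-Enrich et al. (2023, Prop. 2) established for subsampling tests. To detect all separations of order $n^{-1/2}$ in all dimensions, CTT needs $s\ell=\Omega(n)$, and hence quadratic time. Part (b) uses a much smaller MMD and shows that the loss on an individual problem is unbounded. Both parts allow $\ell=N/2$, so discarding just half of the data is enough to cause the failure.

**Remark 2 (Single-function guarantees).** Dwivedi and Mackey (2022, Thm. 1) show that kt-split integrates any fixed unit-norm function with error $O(\sqrt{\log\ell}/\ell)$. This guarantee does not survive kt-swap. In part (a), let $f$ be the normalized difference of the two class embeddings under $\mathbb P$. By (2), a coreset's integration error for $f$ is $\sqrt\lambda\,\xi$. By App. E, its magnitude is $\Omega(\ell^{-1/2})$ with probability at least $1/8$. The input bin itself has root-mean-square error $\sqrt{\lambda/N}=O(1/\ell)$.

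### 4.2 Uniform data on a circle

Optimal coresets of a circle are regular polygons, whose error is determined by a single random phase. App. F turns this observation into a low-dimensional example that needs few bins.

**Proposition 1 (Power loss in three dimensions).** *Fix $s$ with $\binom s{s/2}\ge8/(\alpha\eta)$. There are $t,C>0$, depending on $(s,\alpha,\eta)$, such that the following holds for all large $\ell$ and all $N$ sufficiently large given $\ell$. Let $\mathbb P$ be uniform on a circle of circumference $2\ell$ in $\mathbb R^3$, and let $\mathbb Q$ be its shift by $t$ normal to the circle's plane. With the Gaussian kernel, CTT has power at most $\alpha+\eta$ for every $1$-optimal kernel-based compressor, while $\mathrm{Sub}(C\sqrt\ell)$ has power at least $1-\eta$.*

## 5 Connections and Conclusions

We have shown that approximating a sample well and testing well are conflicting goals for a coreset, and we have determined the worst-case trade-off between them. The closest earlier phenomena are the failure of systematic sampling on periodic populations (Cochran, 1977) and the tension between balance and robustness in experimental design (Efron, 1971; Harshaw et al., 2024). There, a design suffers on outcomes that it was not built to balance. Here, the compressor and the test use the same kernel.

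Our results are consistent with the existing CTT theorems, whose gains require favorable dimension or eigenvalue decay. They do not apply to fast tests based on Nyström approximation (Chatalic et al., 2025) or kernel summation (Choi et al., 2026).

Thms. 1 and 3 require a large constant number of bins and use growing dimension, and we make no claim about how often the loss occurs in practice. Two questions remain open. Can one greedy pass cause the loss in fixed dimension? Is the factor $\rho^2$ in the Gaussian case of Thm. 1 sharp?

# Appendix

## A Proof of Lem. 1: Power from small covariance

We first set up notation and a lemma used in all of the power bounds.

### A.1 Comparing observed and permuted statistics

Let $\epsilon$ be a uniform balanced sign vector, independent of the coresets. Put $I=\{i:\epsilon_i\ne\epsilon_i^\circ\}$, $d=|I|$ and $d'=s-d$. Both $I$ and its complement contain equally many bins from the two samples, and
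$$T(\epsilon^\circ)-T(\epsilon)=4G,\qquad G=\sum_{i\in I}\sum_{j\notin I}\epsilon_i^\circ\epsilon_j^\circ\langle\mu_i,\mu_j\rangle. \tag{5}$$
Adding a constant to all of the inner products leaves $G$ unchanged.

Call $\epsilon$ *trivial* if $\epsilon=\pm\epsilon^\circ$, which has probability $2/\binom s{s/2}$. Since $d/2$ is hypergeometric, Hoeffding's inequality gives
$$\Pr(|d-s/2|>s/4)\le2e^{-s/16}. \tag{6}$$
For nontrivial $\epsilon$ we have $dd'\ge2(s-2)\ge s$. Therefore
$$\mathbb E\Big[\frac{s^2}{dd'};\ \epsilon\text{ nontrivial}\Big]\le\frac{16}3+2se^{-s/16}\le18. \tag{7}$$

**Lemma 3 (Rank comparisons).**

*(a) The Type II error of CTT is at most $\frac2\alpha\Pr(G\le0)$.*

*(b) Let $(A_{ij})_{i\ne j}$ be a symmetric array, determined by the coresets, whose law is invariant under relabeling the bins. Define $G^0$ as in (5), with $A_{ij}$ in place of $\langle\mu_i,\mu_j\rangle$, and let*
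$$q=\Pr\big(\epsilon\text{ nontrivial},\ |G^0|\le|G-G^0|\big).$$
*Then CTT has power at most $\alpha+2\sqrt q$.*

*Proof.* (a) CTT rejects with certainty unless at least $\lfloor\alpha(\mathcal B+1)\rfloor\ge\alpha(\mathcal B+1)/2$ replicates satisfy $T(\epsilon^b)\ge T(\epsilon^\circ)$. Apply Markov's inequality to their number.

(b) Let $R^0$ be the rank obtained from the statistic $\sum_{i\ne j}\epsilon_i\epsilon_jA_{ij}$, using the same replicates and the same random tie-breaking order. By exchangeability, $R^0$ is uniform on $\{1,\dots,\mathcal B+1\}$. The two statistics can order a replicate against $\epsilon^\circ$ differently only on the event defining $q$. Thus $R\le R^0+J$, where $J\ge0$ and $\mathbb EJ\le\mathcal Bq$.

With $U$ independent and uniform on $(0,1)$, rejection can be written as $R-U\ge(1-\alpha)(\mathcal B+1)$. Since $(R^0-U)/(\mathcal B+1)$ is uniform on $(0,1)$, the power is at most
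$$\alpha+\tau+\Pr\big(J>\tau(\mathcal B+1)\big)\le\alpha+\tau+q/\tau$$
for every $\tau>0$. Optimize over $\tau$. ∎

### A.2 Concluding the proof

Let $\Delta=\nu_{\mathbb P}-\nu_{\mathbb Q}$, and fix a nontrivial $\epsilon$. Then $G$ is the inner product of two independent vectors. Their means are $d\Delta/2$ and $d'\Delta/2$, and their covariances have Hilbert–Schmidt norms at most $dH$ and $d'H$. Hence
$$\mathbb EG=\tfrac14dd'\|\Delta\|^2,\qquad \mathrm{Var}\,G\le dd'\big(\tfrac14sH\|\Delta\|^2+H^2\big).$$
With $x=H/(s\|\Delta\|^2)$, Chebyshev's inequality and (7) give
$$\Pr(G\le0)\le\frac2{\binom s{s/2}}+18(4x+16x^2).$$
Lem. 3(a) completes the proof. ∎

## B Proof of Lem. 2: Polarized coresets lose power

Both copies of the atoms have the same internal kernel matrix, so the coreset probability vectors $p_1,\dots,p_s$ are i.i.d. Permuting atoms within classes and exchanging the classes preserve both $K$ and the input distribution. As the compressor is kernel-based, these operations also preserve the law of $p_i$.

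It follows that $\xi_i$ is symmetric and $\mathbb Ez_i=0$. Moreover, $\mathbb Ez_iz_i^\top$ is a combination of $I$, $\mathbf 1\mathbf 1^\top$ and $uu^\top$ that annihilates $\mathbf 1$ and $u$. It is therefore a multiple of the projection onto $\{\mathbf 1,u\}^\perp$. With $\zeta=\mathbb E\|z_i\|^2$, we obtain
$$\mathbb E(z_i^\top z_j)^2=\zeta^2/(2m-2)\qquad(i\ne j). \tag{8}$$

We have $\langle\mu_i,\mu_j\rangle=\kappa_{ij}\,p_i^\top Kp_j$, where $\kappa_{ij}$ equals $1$ within a sample and $\kappa$ across samples. By (1), replacing $\kappa$ with $1$ changes $G$ by at most $(1-\kappa)dd'/2\le s^2\mathrm{MMD}^2$.

Under (i), take $A_{ij}=\lambda\xi_i\xi_j$. The variables $z_i^\top z_j$ with $i\in I$ and $j\notin I$ are centered and uncorrelated. So (2) and (8) give
$$\mathbb E|G-G^0|\le s^2\mathrm{MMD}^2+sa\zeta/\sqrt m\le c_0\lambda s .$$

Under (ii), take $A_{ij}=-\theta\xi_i\xi_j$. With probability at least $1-n^2/m\ge1-c_0$, all $2n$ sampled atoms are distinct, even after identifying the two copies. In that case $p_i^\top Kp_j=1-a+\theta+A_{ij}$ for $i\ne j$, and so $|G-G^0|\le c_0\theta s$.

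Write $\omega=\lambda$ under (i) and $\omega=\theta$ under (ii). In both cases,
$$\Pr\big(|G-G^0|>\sqrt{c_0}\,\omega s\big)\le\sqrt{c_0},\qquad |G^0|=\omega\,|V_I|\,|V_{I^c}|,$$
where $V_I=\sum_{i\in I}\epsilon_i^\circ\xi_i$.

Given $\epsilon$, the variable $V_I$ is a sum of $d$ i.i.d. centered variables, each bounded by one and of variance at least $\gamma$. If $d\ge s/4$, the Berry–Esseen theorem gives
$$\Pr\big(|V_I|\le c_0^{1/4}\sqrt s\ \big|\ \epsilon\big)\le C'\big(c_0^{1/4}+s^{-1/2}\big)/\sqrt\gamma$$
for a universal constant $C'$. The same holds for $V_{I^c}$ when $d'\ge s/4$. By (6),
$$q\le\sqrt{c_0}+2e^{-s/16}+2C'\big(c_0^{1/4}+s^{-1/2}\big)/\sqrt\gamma .$$
For small $c_0$ and $s\ge1/c_0$, this is at most $\eta^2/4$. Lem. 3(b) completes the proof. ∎

## C Proof of Thm. 1: Near-optimal coresets limit power

**Choice of problem.** Take $m=\ell$ and write $\delta=2\ell\lambda/a$. For the first claim, choose $a=1/2$ and $\delta=1/(16\rho)$, so that $\lambda=1/(64\rho\ell)$. For the Gaussian claim, choose $r=1/(32\rho)$, so that $\lambda\asymp1/(\rho^2\ell)$ by (4). In both cases,
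$$\frac1{256\rho}\le\delta\le\frac1{16\rho}.$$

**The optimum is small.** Write $\|v\|_K^2=v^\top Kv$, and note that $\|v\|_K^2\le a\|v\|^2$ for $v\perp\mathbf 1$. Let $\hat p$ be the empirical distribution of a bin. Let $p_0$ be uniform on all atoms and $p_+$ uniform on the positive class. Then
$$\mathbb E\hat p=p_0,\qquad \mathbb E\|\hat p-p_0\|_K^2\le a/N,\qquad \|p_+-p_0\|_K^2=\lambda .$$
The vector $p_+$ is a feasible coreset unless the bin misses a positive atom, which has probability at most $\ell e^{-N/(2\ell)}$. Since $\mathrm{opt}(S)\le2a$ always,
$$\mathbb E\,\mathrm{opt}(S)\le\lambda+a/N+2a\ell e^{-N/(2\ell)} .$$

**Near-optimality forces polarization.** Let $p$ be the compressor's output. By (2),
$$a\|z\|^2\le\|p-p_0\|_K^2\le2\|p-\hat p\|_K^2+2\|\hat p-p_0\|_K^2 .$$
Taking expectations and using $\rho$-optimality gives
$$\mathbb E\|z\|^2\le\frac{\rho\delta}\ell+\frac{4\rho}N+4\rho\ell e^{-N/(2\ell)}\le\frac1{16\ell}+\frac1{16\ell}+\frac1{8\ell}=\frac1{4\ell}.$$
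On the other hand, $p$ has at most $\ell$ nonzero entries, so
$$\frac1\ell\le\|p\|^2=\frac{1+\xi^2}{2\ell}+\|z\|^2 .$$
Therefore $\mathbb E\xi^2\ge1/2$.

**Power.** Let $c_0=c_0(1/2,\eta)$. Choose $c$ so that $s\,\mathrm{MMD}^2\le c_0\lambda/2$. For large $C$, the condition $\rho\le\sqrt\ell/C$ gives
$$\frac{a\,\mathbb E\|z\|^2}{\lambda\sqrt m}\le\frac1{2\delta\sqrt\ell}\le\frac{128\rho}{\sqrt\ell}\le\frac{c_0}2 .$$
Lem. 2(i) now bounds the power of CTT.

For $\mathrm{Sub}(\ell')$, the coreset embeddings are unbiased, and (3) allows $H=a/(\ell'\sqrt{2\ell})$. Since $s\,\mathrm{MMD}^2\asymp\lambda\asymp a/(\rho\ell)$, Lem. 1 applies with $\ell'=C\rho\sqrt\ell\le\ell$. ∎

## D Proof of Thm. 2: The trade-off is attained

We use the main theorem of Bansal et al. (2019). For Euclidean vectors $v_1,\dots,v_j$ of norm at most one, the Gram–Schmidt walk returns signs $\sigma_i$ such that
$$\mathbb E\exp\Big\langle y,\sum_i\sigma_iv_i\Big\rangle\le e^{20\|y\|^2}\quad\text{for all }y .$$
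In particular, the signed sum is centered and has covariance at most $40I$.

**Gram–Schmidt thinning.** To halve $2j$ points, apply the walk to $v_i=(\phi(x_{2i-1})-\phi(x_{2i}))/2$. Represent these vectors by the columns of the square root of their Gram matrix, so that the procedure is kernel-based. Keep $x_{2i-1}$ if $\sigma_i=1$, and keep $x_{2i}$ otherwise.

The embedding changes by $j^{-1}\sum_i\sigma_iv_i$. Given the input, this change is centered, and its covariance has rank at most $j$ and operator norm at most $40/j^2$. Halve repeatedly until $\ell$ points remain. The changes are martingale differences, so their covariances add. The total error is thus centered given $S$, with covariance $\Gamma_S$ satisfying
$$\|\Gamma_S\|_{\mathrm{op}}\le\frac{54}{\ell^2},\qquad \operatorname{tr}\Gamma_S\le\frac{80}\ell,\qquad \|\Gamma_S\|_{\mathrm{HS}}\le\frac{66}{\ell^{3/2}} .$$

**The compressor.** Let $\tau=80/(\rho\ell)$. If $\mathrm{opt}(S)\le\tau$, return the lexicographically first optimal index set. Otherwise use Gram–Schmidt thinning, whose expected squared error is at most $80/\ell<\rho\,\mathrm{opt}(S)$. This compressor is kernel-based and $\rho$-optimal.

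**Power.** Write a coreset embedding as $\hat\mu+e_1+e_2$. Here $\hat\mu$ is the bin's embedding, and $e_1,e_2$ are the errors of the two branches, each set to zero when its branch is unused. Then $\|e_1\|^2\le\tau$ and $\mathbb Ee_2=0$, so
$$\|\nu_{\mathbb P}-\nu_{\mathbb Q}\|\ge\mathrm{MMD}-2\sqrt\tau .$$
The covariance of a sum of three terms is at most three times the sum of their covariances. The Hilbert–Schmidt norm is monotone on positive operators and is bounded by the trace. We may therefore take
$$H=3\big(1/N+\tau+66\,\ell^{-3/2}\big).$$
Lem. 1 and $sN=2n$ give the theorem. If the first branch is never used, the same calculation holds with $\tau=0$. ∎

## E Proof of Thm. 3: Power upper bounds for KT-Compress

Use the Gaussian realization with $r=1/2$ and $m\ge120\ell$. We first bound the number of repeated atoms, then analyze one kt-swap pass, and finally apply the power lemmas.

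### E.1 Repeated atoms are rare

A *collision* is an unordered pair of indices carrying the same atom. We claim that every output of size $j$ in the recursion has at most $3j^2/(4m)$ collisions in expectation. This holds for i.i.d. points.

Suppose it holds for four independent outputs of size $j$. By symmetry, each has a uniform expected empirical distribution. So their concatenation has at most
$$4\cdot\frac{3j^2}{4m}+6\cdot\frac{j^2}{2m}=\frac{6j^2}m$$
expected collisions. Each collision lies within at most one of a half and its complement. After the coin flip, at most $3j^2/m=3(2j)^2/(4m)$ remain in expectation, which proves the claim.

Let $S$ now denote the input to the last halving, which has $2\ell$ points, and let $\chi$ count its collisions. For the final output $p$, we have shown
$$\mathbb E\chi\le\frac{3\ell^2}{2m},\qquad \mathbb E\|z\|^2\le\mathbb E\|p\|^2\le\frac1\ell+\frac3{2m}\le\frac2\ell . \tag{9}$$

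### E.2 One pass polarizes

**Lemma 4 (Polarization by kt-swap).** *Suppose $\ell\ge8$, $\chi\le\ell/20$, and $S$ has an even number of positive points. After one kt-swap pass, from any starting half and with any tie-breaking, the resulting half or its complement has $|\xi|\ge1/4$.*

*Proof.* For the current half, let $w_x$ be the number of selected copies of atom $x$ minus the number of unselected copies. Put $h=\sum_{x:u_x=1}w_x$. Then $h$ is even, $|h|\le\ell$, and $u^\top w=2h$. The two halves have polarizations $\xi(S)\pm h/\ell$. We may thus assume $|\xi(S)|<1/4$, so that each class has at least $3\ell/4$ points in $S$.

*The pass ranks its options lexicographically.* The squared MMD from the current half to $S$ equals
$$\big(a\|w\|^2-4\theta h^2\big)/(4\ell^2).$$
Replacing atom $x$ by a different atom $y$ changes $\|w\|^2$ by
$$4(w_y-w_x)+8, \tag{10}$$
which is a multiple of four. The new value of $h$ is either $h$ or $h-2u_x$. These two values change $4\theta h^2$ by at most $16\theta\ell<8a\ell/m<4a$. So each step first minimizes $\|w\|^2$, and then maximizes $|h|$ among the minimizers.

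Call a point a *singleton* if its atom occurs once in $S$, and call a step a *repair* if it lowers $\|w\|^2$. There are at most $2\chi$ non-singleton points. Their atoms contribute at most $4\chi$ to $\|w\|^2$, while each singleton always contributes one. Hence there are at most $\chi$ repairs. A repair lowers $|h|$ by at most two. No other step lowers $|h|$, because keeping the current point is always allowed.

*Case 1: at some time, one class has no unselected singleton.* At that time $|h|\ge3\ell/4-4\chi$. At the end of the pass, $|h|\ge3\ell/4-6\chi\ge\ell/4$, as required.

*Case 2: both classes always have an unselected singleton.* Among the first $3\chi+1$ steps, at least $\chi+1$ visit a singleton. One of these, say step $t_0$, is not a repair. A selected singleton has $w_x=1$, so (10) shows that $\min_yw_y\ge-1$ just before step $t_0$.

This inequality persists. Indeed, a swap between different atoms that does not raise $\|w\|^2$ has $w_x-2\ge w_y\ge-1$.

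Consider any step from $t_0$ onward, visiting atom $x$. If $w_x\le0$, then (10) is positive for every available $y\ne x$, so $w$ does not change. If $w_x\ge1$, every unselected singleton attains the smallest possible $\|w\|^2$. Both classes are then available, and the pass chooses whichever of $h$ and $h-2u_x$ is larger in absolute value.

Because $h$ is even, it is nonzero after step $t_0$ and never changes sign afterward. Every later slot that held a singleton ends with a point of class $\operatorname{sign}(h)$. All but at most $5\chi+1$ slots therefore end in that class, and
$$|\xi|\ge1-2(5\chi+1)/\ell\ge1/4 .\qquad∎$$

The number of positive points in $S$ is a sum of four i.i.d. copies of an integer variable $Z$. It is even with probability
$$\tfrac12\big(1+(\mathbb E(-1)^Z)^4\big)\ge\tfrac12 .$$
By (9) and Markov's inequality, $\Pr(\chi>\ell/20)\le30\ell/m\le1/4$. So Lem. 4 applies with probability at least $1/4$. After the final coin flip,
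$$\Pr(|\xi|\ge1/4)\ge1/8,\qquad \mathbb E\xi^2\ge1/128 .$$
Let $c_0=c_0(1/128,\eta)$.

### E.3 Proof of part (a)

Take $m=120\ell$, so that $\lambda\asymp1/\ell$ by (4). By (9), $a\,\mathbb E\|z\|^2/\sqrt m=O(\ell^{-3/2})$. Lem. 2(i) therefore applies with $\mathrm{MMD}^2=c/(s\ell)$, for small $c$ and large $\ell$. By (3), Lem. 1 applies to $\mathrm{Sub}(C\sqrt\ell)$.

The linear-time statistic on $2L$ points per sample is proportional to a sum of $L$ i.i.d. terms
$$W_i=\langle\phi(X_{2i-1})-\phi(Y_{2i-1}),\ \phi(X_{2i})-\phi(Y_{2i})\rangle .$$
Their mean is $\mathrm{MMD}^2$. Their second moment is the squared Hilbert–Schmidt norm of the second-moment operator of $\phi(X)-\phi(Y)$. By (3), this is at most $(\mathrm{MMD}^2+2/\sqrt{2m})^2$.

The observed sum minus a bootstrap sum equals $2\sum_ib_iW_i$, with independent fair bits $b_i$. By Chebyshev's inequality, this difference is nonpositive with probability at most
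$$\frac{2\,\mathbb EW_1^2}{L\,\mathrm{MMD}^4}=O\Big(\frac{s^2\ell}L\Big).$$
The counting argument of Lem. 3(a) gives power at least $1-\eta$ once $L$ is a large multiple of $s^2\ell$. ∎

### E.4 Proof of part (b)

Take $m\ge\max\{120\ell,\ n^2/c_0,\ 8n^2/(\alpha\eta)\}$ and $\mathrm{MMD}^2=c_0\theta/s$. Lem. 2(ii) bounds the power of CTT.

Now consider $\mathrm{Sub}(\ell')$. When all sampled atoms are distinct,
$$G=\tfrac12(1-a+\theta)(1-\kappa)dd'-\theta\sum_{i\in I}\sum_{j\notin I}\epsilon_i^\circ\epsilon_j^\circ\kappa_{ij}\xi_i\xi_j .$$
By (1), the first term is at least $dd'\,\mathrm{MMD}^2/16$. Each $\xi_i$ is an average of at least $\ell'$ independent signs, so the second term has second moment at most $\theta^2dd'/\ell'^2$. Chebyshev's inequality and (7) give
$$\Pr(G\le0)\le\frac2{\binom s{s/2}}+\frac{n^2}m+\frac{18\cdot256}{(c_0\ell')^2}.$$
By Lem. 3(a), a constant $\ell'$ gives power at least $1-\eta$. ∎

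## F Proof of Prop. 1: Power loss in three dimensions

**Regular polygons are the only population optima.** Their optimality is a case of Cohn and Kumar (2007). We give a direct argument that also allows repeated points.

Let $\varrho=\ell/\pi$ be the radius. At arc length $x\in[0,2\ell]$, the kernel is
$$f(x)=e^{-\varrho^2(1-\cos(x/\varrho))},\qquad f''(x)=\big(\varrho^2\sin^2(x/\varrho)-\cos(x/\varrho)\big)f(x).$$
For large $\ell$, there is $x_1<2$ such that $f$ is strictly convex on $[x_1,2\ell-x_1]$ and concave on the two remaining intervals.

The tangent at $x\in[2,2\ell-2]$ takes the value $f(x)-xf'(x)$ at zero. This value decreases in $x$, and at $x=2$ it tends to $5e^{-2}<1$ as $\ell\to\infty$. The tangent is thus below $f$ at $0$ and, by symmetry, at $2\ell$. By convexity on the middle interval and concavity on the outer ones, it lies strictly below $f$ everywhere except at $x$.

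For $\ell$ points in cyclic order, the arcs from each point to its $j$-th successor average to $2j$. Summing the tangent inequalities for $j=1,\dots,\ell-1$ shows that regular polygons uniquely minimize the sum of pairwise kernel values. The embedding of $\mathbb P$ is constant on the circle, so they also uniquely minimize the MMD to $\mathbb P$.

**Limit of the coresets.** Fix $\ell$ and let $N\to\infty$. A bin becomes dense in the circle, and its MMD to $\mathbb P$ tends to zero. By compactness, all of its optimal coresets approach the set of regular polygons. The output law of a kernel-based compressor is rotation invariant, so it converges to the law of a uniformly rotated polygon. This holds for any sequence of such compressors.

Let $A_{ij}$ be the inner product of the coreset embeddings after undoing the shift of $\mathbb Q$. This array is invariant in law under relabeling the bins. For $|x|\le\ell$ we have $f(x)\le e^{-2x^2/\pi^2}$. By dominated convergence, as $N\to\infty$ and then $\ell\to\infty$, the array $(\ell A_{ij})$ converges in law to
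$$\big(g(\varphi_i-\varphi_j)\big),\qquad g(\varphi)=\sum_{j\in\mathbb Z}e^{-(\varphi+2j)^2/2},$$
where the phases $\varphi_i$ are independent and uniform on $[0,2)$.

**Power.** The function $g$ is analytic, and it is nonconstant because its Fourier coefficients are positive. For a nontrivial $\epsilon$, the limit of $\ell G^0$ is a signed sum of pairwise uncorrelated terms $g(\varphi_i-\varphi_j)$. It is therefore a nonconstant analytic function of the phases, and is nonzero almost surely.

With $\kappa=e^{-t^2/2}$, the event defining $q$ in Lem. 3(b) implies
$$\ell|G^0|\le(1-\kappa)\sum_{i\in I}\sum_{j\notin I}\ell A_{ij}.$$
This is a closed event, and its probability under the limiting law tends to zero as $t\to0$. There are finitely many $\epsilon$. By the portmanteau theorem, we can fix $t>0$ so that $q\le\eta^2/4$ for all large $\ell$ and all sufficiently large $N$. Lem. 3(b) then bounds the power of CTT.

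Finally, $\bar k=\mathbb E_{X,X'\sim\mathbb P}\,\mathbf k(X,X')$ is of order $1/\ell$. Hence $\mathrm{MMD}^2=2(1-\kappa)\bar k\asymp1/\ell$, while $\|\Sigma\|_{\mathrm{HS}}^2\le\mathbb E\,\mathbf k(X,X')^2\le\bar k$. Lem. 1 shows that $\mathrm{Sub}(C\sqrt\ell)$ has power at least $1-\eta$. ∎
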